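# Optimal rates for certifying the null distribution and the proportion of nonnull effects under arbitrary noise dependence

Claude

*Autonomous unpublished manuscript*

Dependence among test statistics distorts their histogram, and so do nonnull effects. We ask whether the first can pass for the second. The setting is the two-group model in which the effects are i.i.d. and independent of the noise, the proportion of nulls is bounded away from zero, and each noise variable is $N(0,1)$. The joint law of the noise is unknown and unrestricted. No estimator is then consistent in general, so we study estimators that may abstain, provided that they usually answer when the noise is independent.

We show that one check on the empirical characteristic function is enough. Whatever the dependence, the expected distance between the realized null distribution and $N(0,1)$, counted on the event that the check passes, is $O(N^{-1/2})$, where $N=\log\log n$. This rate is minimax optimal. For $\alpha$-smooth effects with bounded second moment and proportion at most $\eta$, the optimal rate for the proportion is $\eta\min\{1,(\log(N/\eta)/N)^{\alpha/2}\}$. The upper bounds rest on a version of Hardy's uncertainty principle for a finite band of frequencies. The lower bounds use Mittag-Leffler functions of order $2+1/N$.

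By contrast, under a Gaussian factor model with a fixed number of factors and unknown loadings, checked confidence intervals attain the rate $\eta(\log n)^{-\alpha/2}$ that Cai and Jin obtained under independence, for $\eta\asymp n^{-\beta}$ with $0\le\beta<1/2$.

## 1. Introduction

Large-scale multiple testing relies on the ensemble of test statistics to tell us how many hypotheses are false and how many rejections are mistaken. A standard framework is the two-group model
$$X_j=\theta_j+Z_j,\qquad \theta_j\overset{\text{i.i.d.}}{\sim}G=(1-\varepsilon)\delta_0+\varepsilon H,\qquad j=1,\dots,n. \tag{1.1}$$
Here $H(\{0\})=0$, $\varepsilon$ is the *proportion of nonnull effects*, and the noise vector $Z$ is independent of the effects, with each $Z_j\sim N(0,1)$. Gaussian location-scale alternatives with variances at least one are of this form.

For independent noise the theory is well developed, even when the null mean and variance are unknown. Cai and Jin (2010) showed that if $\varepsilon\le\eta$ and the characteristic function of the effects decays like $|t|^{-\alpha}$, then the optimal error for $\varepsilon$ is of order $\eta(\log n)^{-\alpha/2}$ in the moderately sparse range. Kotekal and Gao (2024) found the rates for the null parameters without smoothness. Wang, Chai and Gao (2026) studied adaptive confidence intervals, and Roquain and Verzelen (2022) studied testing with an estimated null.

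In applications the noise is seldom independent. As Efron (2004, 2007) stressed, the empirical distribution $F_n$ of $Z_1,\dots,Z_n$ can then be far from $N(0,1)$, although every marginal is correct; see also Azriel and Schwartzman (2015). We call $F_n$ the *realized null distribution*. It governs the number of false rejections in the data at hand, and it is not observed.

Much of the existing theory either restricts the dependence or takes it as given. Jin and Cai (2007) proved consistency under mixing and short-range dependence. Fan, Han and Gu (2012), Jeng (2021) and Bai and Jeng (2025) allow general Gaussian covariance, and use knowledge of it. The procedure of Benjamini and Yekutieli (2001) needs no such knowledge, but it controls only the expected false discovery proportion. The uncorrected procedure of Benjamini and Hochberg (1995) can fail to do even that under Gaussian dependence [Dobriban (2026), Lei (2026)].

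Closest in spirit to this paper are Schwartzman (2010) and Sun and Stephens (2018). They argued that correlation and signal leave different marks on a histogram, with correlation inflating the shoulders and not the tails. Sun and Stephens built a method for model (1.1) on this observation. To our knowledge, no minimax theory says how well the two can be separated. Cai and Jin (2010, Section 5) asked how much of their theory survives without independence.

We address this question with no restriction on the dependence. A procedure must then be allowed to abstain. To see why, let $f_0$ be the uniform density on $[-1,1]$, let $G$ have compact support, and write $\phi$ for the standard normal density. Both $f_0$ and $f_0*G$ are at most $K\phi$ for some $K$. Hence noise with standard normal marginals can, with probability $1/K$, be an i.i.d. sample from $f_0$, and the same is true of $f_0*G$. Adding effects from $G$ to the first kind of noise, and no effects to the second, gives identical data.

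The meaningful question is therefore whether the data can *certify* an analysis made as if the noise were independent. We show that they can, and we determine how accurately. With $N=\log\log n$, the optimal errors are as follows.

| Quantity | Assumption on the effects | Optimal certified error |
|---|---|---|
| Mean of $F_n$ | $\varepsilon\le\varepsilon_0<1$ | $N^{-1/2}$ |
| Second moment of $F_n$ | $\varepsilon\le\varepsilon_0$ | $N^{-1}$ |
| Tail of $F_n$ at $x\in[0,\sqrt{\log n}]$, relative to the normal tail | $\varepsilon\le\varepsilon_0$ | $\min\{1,(1+x)N^{-1/2}\}$ |
| Proportion $\varepsilon$ | $\varepsilon\le\eta\le\varepsilon_0$, $H$ $\alpha$-smooth with bounded second moment | $\eta\min\{1,(\log(N/\eta)/N)^{\alpha/2}\}$ |

The reason is an uncertainty principle. Correct marginals force $F_n$ to have Gaussian tails on average. If the data look like a Gaussian location mixture, the Fourier transform of $F_n$ has Gaussian decay as well. Hardy (1933) proved that a function with $|f(x)|\le Ce^{-x^2/2}$ and $|\hat f(t)|\le Ce^{-t^2/2}$ is a multiple of $\phi$.

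Hardy's theorem cannot be applied directly. The data reveal only frequencies up to order $\sqrt{\log n}$, and only those at which $\hat G$ is not small. The versions known to us, such as Cowling et al. (2010) and Lysen (2026), use arbitrarily high frequencies. Our main tool is a stability estimate for a finite band, and the iterated logarithm comes from it.

Section 2 treats the null distribution and Section 3 the proportion. Section 4 gives consequences for multiple testing, and Section 5 discusses the assumptions. The main results are proved in Section 6 and the technical lemmas in the Appendix.

## 2. Certifying the null distribution: Minimax risk and a rate optimal check

Let $\mathcal Q_n$ be the set of all laws on $\mathbb R^n$ with $N(0,1)$ marginals, and let $Q_0$ be the product law. Write $P_{G,Q}$ for model (1.1) with $Z\sim Q$. We put $\hat G(t)=\int e^{itu}\,dG(u)$ and $N=\log\log n$, and denote the normal upper tail by $\bar\Phi$.

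**Definition 2.1.** A *check* for a class $\mathcal G$ is an event $\mathcal C$, determined by $X_1,\dots,X_n$, such that $P_{G,Q_0}(\mathcal C)\ge3/4$ for every $G\in\mathcal G$. The *minimax certified risk* for a target $\vartheta$, which may be random, is
$$R_n(\vartheta;\mathcal G)=\inf_{\mathcal C,\hat\vartheta}\ \sup_{G\in\mathcal G,\,Q\in\mathcal Q_n}E_{G,Q}\big[|\hat\vartheta-\vartheta|\,1_{\mathcal C}\big].$$

If a pair $(\mathcal C,\hat\vartheta)$ has risk at most $r$, report $\hat\vartheta\pm r/\delta$ on $\mathcal C$ and the whole line otherwise. This interval has coverage at least $1-\delta$ under every dependence. Conversely, our lower bounds are proved in probability; see (6.7). They therefore also apply to the length, under independence, of any interval with coverage $0.9$ under every dependence.

In this section the class is $\mathcal G_0=\{G:\varepsilon\le\varepsilon_0\}$, with $\varepsilon_0\in(0,1)$ fixed. No condition is placed on $H$. The targets are
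$$\mu_{1,n}=\frac1n\sum_jZ_j,\qquad \mu_{2,n}=\frac1n\sum_jZ_j^2,\qquad \bar F_n(x)=\frac1n\#\{j:Z_j\ge x\}.$$

### 2.1. Lower bound for the minimax risk

The least favorable noise is an i.i.d. sample from $\phi+g$ or from $\phi-g$, according to one toss of a fair coin. We need $|g|\le\phi$. We also need $g$ to be nearly of the form $\nu*\phi$, so that the perturbation can be attributed to the effects.

Both requirements are met if $D=\hat\nu$ is small and decaying on the real axis, and $|D(x+iy)|\le ce^{x^2/4}$. By Hardy's theorem no nonzero function has these properties in the whole plane. However, they are needed only in a disc of radius of order $\sqrt{\log n}$. In that disc $|w|^{2+1/N}\le e|w|^2$, while an entire function of order $2+1/N$ can confine its growth to a sector narrower than a quadrant. This leaves room for a function $D$ that varies on the scale $\sqrt N$.

**Theorem 2.1.** *Fix $\varepsilon_0\in(0,1)$. There is $c>0$ such that, for all sufficiently large $n$,*
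$$R_n(\mu_{1,n};\mathcal G_0)\ge \frac c{\sqrt N},\qquad R_n(\mu_{2,n};\mathcal G_0)\ge \frac cN,$$
*and, for every $0\le x\le\sqrt{\log n}$,*
$$R_n(\bar F_n(x);\mathcal G_0)\ge c\,\bar\Phi(x)\min\Big\{1,\frac{1+x}{\sqrt N}\Big\}.$$

### 2.2. A rate optimal check

Fix $\gamma\in(0,1/2)$ and let $T=\sqrt{2\gamma\log n}$, the frequency used by Cai and Jin (2010). Define
$$\psi_n(t)=\frac{e^{t^2/2}}n\sum_je^{itX_j},\qquad \mathcal C_n=\Big\{\int_0^T(|\psi_n(t)|-1)_+\,dt\le1\Big\}. \tag{2.1}$$
Under independence $\psi_n$ estimates $\hat G$, whose modulus is at most one. The check asks only that this bound be roughly respected.

To analyze it, introduce the unobserved entire function
$$M(z)=\frac{e^{z^2/2}}n\sum_je^{izZ_j}.$$
The marginal laws of the noise, and the independence of the effects given $Z$, yield respectively
$$E|M(x+iy)|\le e^{x^2/2},\qquad E|\psi_n(t)-\hat G(t)M(t)|\le n^{\gamma-1/2}\quad(|t|\le T). \tag{2.2}$$
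The function $\log E[|M(z)|1_{\mathcal C_n}]$ is subharmonic. By (2.2), it is at most $x^2/2$ everywhere, and it is bounded above at most points of $[-T,T]$ where $\hat G$ is not small. The following finite-band form of Hardy's theorem applies to it.

**Theorem 2.2.** *Let $G$ be a probability measure with $G(\{0\})\ge p>0$, and let $T\ge1$. Let $U$ be continuous and subharmonic on $\mathbb C$, with $U(-\bar z)=U(z)$ and $0\le U(x+iy)\le x^2/2$. Suppose that $U$ vanishes on $\{t\in[-T,T]:|\hat G(t)|\ge p/4\}$, apart from a set of Lebesgue measure at most $2$. Then, with $C$ depending only on $p$,*
$$\max_{|z|\le s}U(z)\le\frac{Cs^2}{1+\log(T/s)},\qquad 1\le s\le T.$$

Thus $M$ is bounded in mean, on the event $\mathcal C_n$, in a disc of radius $\sqrt{\log T}\asymp\sqrt N$. This gives the upper bounds, with the theoretical null as the estimator.

**Theorem 2.3.** *Fix $\gamma\in(0,1/2)$ and $\varepsilon_0\in(0,1)$. There is $C$ such that, for all sufficiently large $n$, all $G\in\mathcal G_0$ and all $Q\in\mathcal Q_n$,*
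$$E\big[|\mu_{1,n}|1_{\mathcal C_n}\big]\le\frac C{\sqrt N},\qquad E\big[|\mu_{2,n}-1|1_{\mathcal C_n}\big]\le\frac CN,$$
$$E\Big[\sup_{0\le x\le\sqrt N}\frac1{1+x}\Big|\frac{\bar F_n(x)}{\bar\Phi(x)}-1\Big|\,1_{\mathcal C_n}\Big]\le\frac C{\sqrt N}. \tag{2.3}$$
*The same bound holds for the left tail. If $Z$ is jointly Gaussian with correlations $\rho_{ij}$ and $\bar\rho=n^{-2}\sum_{i,j}|\rho_{ij}|$, then $P(\mathcal C_n^c)\le2Tn^\gamma\sqrt{\bar\rho}$ for every $G$.*

Under independence $\bar\rho=1/n$, so $\mathcal C_n$ passes with probability tending to one. Since also $E|\bar F_n(x)-\bar\Phi(x)|\le2\bar\Phi(x)$ for every $x$, all three bounds of Theorem 2.1 are attained. In particular, for $0\le x_n\le\sqrt{\log n}$, the tail at $x_n$ can be certified with vanishing relative error if and only if
$$\bar\Phi(x_n)=(\log n)^{-o(1)}.$$
By monotonicity, (2.3) also gives $E[\|F_n-\Phi\|_\infty1_{\mathcal C_n}]\le C/\sqrt N$.

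## 3. Certifying the proportion of nonnull effects

We use a uniform version of the smoothness condition of Cai and Jin (2010). For $\alpha>0$ and $0<\eta\le\varepsilon_0$, let
$$\mathcal G(\alpha,A,\eta)=\Big\{G:\ \varepsilon\le\eta,\ \ |\hat H(t)|\le A|t|^{-\alpha}\text{ for all }t\ne0,\ \ \int u^2\,dH(u)\le A\Big\}.$$
To make the class rich enough we assume $A\ge2a_0$, where $a_0=\max\{1,\sup_{t>0}t^\alpha(1+t)e^{-t}\}$.

The estimator is that of Cai and Jin, $\hat\varepsilon=1-\operatorname{Re}\psi_n(T)$. We check in addition that $\psi_n$ levels off as it should:
$$\mathcal C_n'=\mathcal C_n\cap\big\{|\psi_n(t)-(1-\hat\varepsilon)|\le3A\eta t^{-\alpha}\text{ for all }0<t\le T\big\}.$$

### 3.1. The proportion under arbitrary dependence

**Theorem 3.1.** *Fix $\alpha>0$, $A\ge2a_0$ and $\varepsilon_0\in(0,1)$. For all sufficiently large $n$, uniformly in $\eta\in(0,\varepsilon_0]$,*
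$$R_n(\varepsilon;\mathcal G(\alpha,A,\eta))\asymp\eta\min\Big\{1,\Big(\frac{\log(N/\eta)}N\Big)^{\alpha/2}\Big\}.$$
*If $\log(N/\eta)<N$, the rate is attained by $(\mathcal C_n',\hat\varepsilon)$ for any fixed $\gamma\in(0,1/2)$. Otherwise it is attained by the estimator $0$.*

For fixed $\eta$ the rate is $(\log\log\log n/\log\log n)^{\alpha/2}$. The risk is $o(\eta)$ if and only if $\eta=(\log n)^{-o(1)}$. Under independence, in comparison, error $o(\eta)$ is attainable for $\eta=n^{-\beta}$ with any $\beta<1/2$.

### 3.2. The proportion under factor dependence

The loss in rate disappears for a widely used class of strong dependence. Let $\mathcal Q_n^d$ consist of the laws of
$$Z_j=\langle l_j,W\rangle+\sqrt{1-|l_j|^2}\,\xi_j,$$
where $W\sim N(0,I_d)$, the $\xi_j$ are i.i.d. $N(0,1)$ and independent of $W$, and the loadings $l_j$ are arbitrary unknown vectors in the unit ball of $\mathbb R^d$.

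**Theorem 3.2.** *Fix $\alpha,A,\varepsilon_0$ as above, $d\ge1$, $\beta\in[0,1/2)$, $\gamma\in(0,1/2-\beta)$ and $\delta\in(0,1)$. Let $\eta=\varepsilon_0n^{-\beta}$. There is $C$ such that, for all sufficiently large $n$,*
$$\sup_{G\in\mathcal G(\alpha,A,\eta),\,Q\in\mathcal Q_n^d}P_{G,Q}\big(\mathcal C_n',\ |\hat\varepsilon-\varepsilon|>C\eta(\log n)^{-\alpha/2}\big)\le\delta.$$
*Moreover $P_{G,Q_0}(\mathcal C_n')\to1$ uniformly over the class. The rate is optimal even for $Q=Q_0$: for some $c>0$ and all large $n$, every check $\mathcal C$ and estimator $\tilde\varepsilon$ satisfy*
$$\sup_{G\in\mathcal G(\alpha,A,\eta)}P_{G,Q_0}\big(\mathcal C,\ |\tilde\varepsilon-\varepsilon|\ge c\eta(\log n)^{-\alpha/2}\big)\ge1/5.$$

The last assertion is essentially the lower bound of Cai and Jin (2010). The new point is that the interval remains valid for all loadings.

## 4. Consequences for multiple testing

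Let $V_n(x)=\#\{j:\theta_j=0,\ X_j\ge x\}$ be the number of false rejections at threshold $x$. Because (2.3) is uniform in $x$, it covers thresholds chosen from the data. Consider in particular the Benjamini–Hochberg procedure at level $q\le1/2$, applied to the one-sided or two-sided normal $p$-values. Let $\hat k$ be its number of rejections and $\mathrm{FDP}$ its false discovery proportion.

**Corollary 4.1.** *Under the conditions of Theorem 2.3,*
$$E\Big[\sup_{0\le x\le\sqrt N}\frac1{1+x}\Big|\frac{V_n(x)}{n\bar\Phi(x)}-(1-\varepsilon)\Big|\,1_{\mathcal C_n}\Big]\le\frac C{\sqrt N}, \tag{4.1}$$
*and, for $(\log n)^{-1/2}\le r<1$,*
$$E\big[|\mathrm{FDP}-(1-\varepsilon)q|\,1_{\mathcal C_n}1\{q\hat k\ge rn\}\big]\le Cq\sqrt{\frac{\log(e/r)}N}. \tag{4.2}$$
*The rate in (4.1) is optimal: $R_n(V_n(x);\mathcal G_0)\ge cn\bar\Phi(x)(1+x)/\sqrt N$ for $0\le x\le\sqrt N$.*

So it is unlikely, under any dependence, that the check passes, a nonvanishing fraction of the hypotheses is rejected, and the realized FDP is far from $(1-\varepsilon)q$.

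## 5. Discussion

The bounds of Theorem 2.3 and the upper bound of Theorem 3.1 use the marginals only through $Ee^{yZ_j}\le e^{y^2/2}$. They therefore hold for sub-Gaussian noise with variance proxy one, in which case the check certifies normality as well.

The marginal scale must be known. If $G$ has compact support and $\sigma>1$, then $G*\phi$ is bounded by a multiple of the $N(0,\sigma^2)$ density. Dependent noise with $N(0,\sigma^2)$ marginals can then reproduce an independent sample from $G*\phi$ with probability bounded away from zero.

The Gaussian form of the null also matters. Let $\mathcal L_b$ be the Laplace law with scale $b$. For $b<1$,
$$\mathcal L_b\le\mathcal L_1/b,\qquad \mathcal L_1=\mathcal L_b*\big(b^2\delta_0+(1-b^2)\mathcal L_1\big).$$
With $\mathcal L_1$ marginals, data with $\varepsilon=1-b^2$ can therefore look exactly like independent pure noise with probability $b$.

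We do not treat effects that are aligned with the dependence structure, and the results say nothing about a data set that fails the check. The least favorable noise is not jointly Gaussian, so we do not determine the optimal rate over all Gaussian correlation matrices. Finally, the constants are not optimized and are not meant for numerical use. The lower bounds show that faster guarantees must rely on further assumptions, such as those of Theorem 3.2.

## 6. Proofs of the main results

Throughout, $n$ is large and $p=1-\varepsilon_0$. The constants $c,C$ depend only on the fixed parameters and may change from line to line.

### 6.1. Proof of Theorem 2.1

We give one construction that also serves for Theorem 3.1. As in Cai and Jin (2010), a heavy-tailed effect density absorbs a perturbation specified in the frequency domain. The perturbation is built from the following function.

**Lemma 6.1.** *There are absolute constants $c,C>0$ with the following property. For each $N\ge1$ there is an odd entire function $S$, real on $\mathbb R$, such that $S'(0)\ge c$, $|S|\le1/2$ on $\mathbb R$, $|S|\le C$ on the unit disc, and*
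$$|S^{(l)}(t)|\le C(1+|t|)^{2l}\quad(t\in\mathbb R,\ l\le5),\qquad |S(w)|\le Ce^{CN(\operatorname{Re}w)^2}\quad(|w|\le e^N).$$

Fix $\alpha\ge0$ and put $m=12+\lceil\alpha\rceil$ and $\tau=\sqrt{8\log n}$. The parameters of the construction are an odd integer $k\le N$, an index $j\in\{0,1,2\}$, and numbers $K\ge1$, $\Delta>0$ and $\eta\in(0,\varepsilon_0]$. Let $\Pi_k(\zeta)=\sin(k\arcsin\zeta)$, which is the Chebyshev polynomial of degree $k$ up to sign. Define
$$B=\sqrt{\frac{KN}k},\qquad s(v)=\Pi_k(S(v/k)),\qquad D(z)=\Delta(iv)^j\Big(\frac{s(v)}{s'(0)v}\Big)^m\ \text{ with }v=\frac zB.$$
Let $h_B(u)=2B/\{\pi(1+B^2u^2)^2\}$. This density has variance $B^{-2}$ and Fourier transform $(1+|t|/B)e^{-|t|/B}$.

**Lemma 6.2.** *There are constants $K_0,C_1,C\ge2$, depending only on $\alpha$, such that the following holds for $K\ge K_0$. The function $D$ is the Fourier transform of a real function $\nu$, and*
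$$|\nu|\le C\Delta h_B,\qquad |D(t)|\le C\Delta(B/|t|)^\alpha\quad(t\in\mathbb R), \tag{6.1}$$
$$|D(z)|\le\Delta C_1^k(1+|z|/B)^{-1}e^{(\operatorname{Re}z)^2/4}\qquad(|z|\le3\tau). \tag{6.2}$$

We take $K\ge K_0$ and require, for a small constant $c_1$ depending only on $\alpha$,
$$\Delta C_1^k\le c_1,\qquad \Delta\le c_1\eta B^{-\alpha}. \tag{6.3}$$

*The noise.* Let $g_0=\nu*\phi$, so that
$$g_0(y)=\frac1{2\pi}\int e^{-ity-t^2/2}D(t)\,dt.$$
For $|y|\le\tau$, move the segment $[-2\tau,2\tau]$ to the line $\operatorname{Im}t=-y$. By (6.1) and (6.2), the vertical sides and the remaining real half-lines contribute $O(\Delta C_1^k\tau e^{-\tau^2})$. Since $e^{-\tau^2/2}=n^{-4}$,
$$\frac{g_0(y)}{\phi(y)}=\int_{-2\tau}^{2\tau}D(t-iy)\phi(t)\,dt+O(n^{-3}),\qquad|y|\le\tau. \tag{6.4}$$
By (6.2) and (6.3), this is at most $1/2$ in absolute value.

For $|y|>\tau$, moving the segment to $\operatorname{Im}t=-\tau\operatorname{sgn}y$ gives $|g_0(y)|\le Cn^{-4}$. Also $|g_0(y)|\le Cy^{-4}$ by (6.1). Hence
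$$\int_{|y|>\tau}|g_0|=O(n^{-3}),\qquad\int_{|y|>\tau}y^2|g_0|=O(n^{-1}). \tag{6.5}$$
Put $g=g_01_{[-\tau,\tau]}-\phi\int_{-\tau}^\tau g_0$. Then $|g|\le\phi$, $\int g=0$ and $\|g-g_0+D(0)\phi\|_1=O(n^{-3})$. Therefore
$$Q=\tfrac12(\phi+g)^{\otimes n}+\tfrac12(\phi-g)^{\otimes n}\in\mathcal Q_n.$$

*The effects.* Let $H$ have density $h=\frac12B^{-\alpha}h_B+(1-\frac12B^{-\alpha})h_1$, and set
$$G=(1-\eta/2)\delta_0+(\eta/2)H,\qquad G'=(1-D(0))G+\nu*G. \tag{6.6}$$
Since $B\ge1$, we have $h_B*h_1\le Ch_1$ and $h_B*h_B\le Ch_B$. By (6.1) and (6.3),
$$|\nu*G|\le C\Delta(h_B+h_1)\le\eta h/8.$$
As $0\le D(0)\le\Delta\le\eta/2$, the measure $G'$ is a probability, and its nonnull part has density between $0$ and $\eta h$. Its nonnull proportion is
$$\varepsilon'=\eta/2+(1-\eta/2)D(0)\le\eta.$$

*Reduction to two points.* Let $P_+$ denote the model with effects from $G$ and noise i.i.d. from $\phi+g$, so that $P_+\le2P_{G,Q}$. We have $\|G*(\phi+g)-G'*\phi\|_1=O(n^{-3})$. The laws of the data under $P_+$ and $P_{G',Q_0}$ are thus within $O(n^{-2})$ in total variation.

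Suppose that, with probability $1-o(1)$, the target is within $\delta_n/4$ of a number $a_+$ under $P_+$, and within $\delta_n/4$ of a number $a'$ under $P_{G',Q_0}$, where $\delta_n=|a_+-a'|$. Any estimate is at distance at least $\delta_n/2$ from one of these numbers. For $\mathcal E=\mathcal C\cap\{|\hat\vartheta-\vartheta|\ge\delta_n/4\}$ it follows that
$$P_{G',Q_0}(\mathcal E)+2P_{G,Q}(\mathcal E)\ge P_{G',Q_0}(\mathcal C)-o(1)\ge3/4-o(1).$$
Consequently
$$\max\{P_{G',Q_0}(\mathcal E),P_{G,Q}(\mathcal E)\}\ge1/5, \tag{6.7}$$
and the certified risk is at least $\delta_n/20$.

*The three targets.* Take $\alpha=0$, $\eta=\varepsilon_0$ and $k=1$, and let $\Delta$ be a constant satisfying (6.3). It does not depend on $K$. With $K=K_0$, differentiating $\hat g_0$ at zero and using (6.5) gives
$$\int yg=\Delta/B+O(1/n)\quad(j=1),\qquad\int y^2g=2\Delta/B^2+O(1/n)\quad(j=2).$$
The sample moments fluctuate by $O_P(n^{-1/2})$, so the first two claims follow.

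For the tail, $n\bar\Phi(x)\ge n^{1/3}$ when $x\le\sqrt{\log n}$, so the fluctuations of $\bar F_n(x)$ are negligible. It suffices to bound $|\int_x^\infty g|$ from below.

First take $j=0$ and $K=K_0$. By (6.2) and (6.4), there is $C_2\ge1$ such that $|g_0(y)|\le\Delta\phi(y)/4$ for $C_2\sqrt N\le y\le\tau$. Since $D(0)=\Delta$, we get $g\le-\Delta\phi/2$ on $[C_2\sqrt N,\infty)$. This settles the case $x\ge C_2\sqrt N$.

For $0\le x\le C_2\sqrt N$, take $j=1$. Taylor expansion for $|v|\le1$, and (6.2) for $|v|>1$, give
$$|D(z)-i\Delta v|\le C\Delta|v|^3e^{(\operatorname{Re}z)^2/4},\qquad|z|\le3\tau.$$
Inserting this in (6.4) and integrating over $y$,
$$\int_x^\infty g=\frac{\Delta\phi(x)}B+O\Big(\frac{\Delta(1+x)^3\bar\Phi(x)}{B^3}\Big)+O(n^{-3}),$$
with constants independent of $K$. Now $\phi(x)\ge c(1+x)\bar\Phi(x)$ and $(1+x)^2/B^2\le C/K$. For a large constant $K$, the right side is therefore at least $c(1+x)\bar\Phi(x)/\sqrt N$. ∎

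### 6.2. Proof of Theorem 2.2

Replacing $U(z)$ by $\max\{U(z),U(\bar z)\}$, we may assume that $U$ is symmetric about both axes. Write $U^*(s)=\max_{|z|\le s}U(z)$. The first lemma below is standard. The second is the main step.

**Lemma 6.3.** *For each $\kappa\in(0,1]$ there is $\omega\in(0,1)$ with the following property. Let $v$ be subharmonic near the disc $|z-t|\le\lambda$, with $t$ real. Suppose that $v\le a_2$ on the disc, and that $v\le a_1\le a_2$ on a subset of its real diameter of measure at least $\kappa\lambda$. Then $v(t)\le\omega a_1+(1-\omega)a_2$.*

**Lemma 6.4.** *For each $\kappa\in(0,1]$ there is $K\ge4$ with the following property. Let $U$ be continuous, subharmonic and symmetric about both axes, with $0\le U(x+iy)\le x^2/2$. Let $b\ge1$ and $0<K\lambda\le r$. Suppose that $U^*(r)\le r^2/b$, and that for every real $|t|\le r/2$ the zeros of $U$ in $[t-\lambda,t+\lambda]$ have measure at least $\kappa\lambda$. Then, with $C$ absolute,*
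$$U^*(K\lambda)\le\frac{C(K\lambda)^2}{b+\log(r/(K\lambda))}.$$

We divide the scales between $s$ and $T$ into boundedly many ranges, in each of which $G$ has little mass. Put $r_0=T$, and let $r_i$ be the smallest $r\in[s,r_{i-1}]$ such that
$$G\{u:1/r_{i-1}<|u|<1/r\}\le p/4.$$
If $r_i>s$, then $G\{1/r_{i-1}<|u|\le1/r_i\}\ge p/4$. These sets are disjoint, so $r_k=s$ for some $k\le1+4/p$.

Fix $i\le k$. Put $\lambda=8r_i/p$, and take $K$ from Lemma 6.4 with $\kappa=p/4$. Suppose first that $K\lambda\le r_{i-1}$. For $|t|\le r_{i-1}/2$,
$$\frac1{2\lambda}\int_{t-\lambda}^{t+\lambda}\operatorname{Re}\hat G=\int\cos(tu)\frac{\sin\lambda u}{\lambda u}\,dG(u)\ge p-\frac p4-\frac p8\ge\frac p2.$$
Indeed, the integrand on the right equals one at $u=0$, is nonnegative for $|u|\le1/r_{i-1}$, and is at most $p/8$ in absolute value for $|u|\ge1/r_i$.

It follows that $|\hat G|\ge p/4$ on a subset of $[t-\lambda,t+\lambda]$ of measure at least $p\lambda/2$. The exceptional set has measure at most $2\le p\lambda/4$. Thus the hypothesis of Lemma 6.4 on the zeros holds with $r=r_{i-1}$.

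Since $K\lambda/r_i$ depends only on $p$, the lemma shows that for $b\ge1$,
$$U^*(r_{i-1})\le\frac{r_{i-1}^2}b\quad\Longrightarrow\quad U^*(r_i)\le\frac{r_i^2}{c\,\{b+\log(r_{i-1}/r_i)\}},$$
where $c=c(p)\in(0,1)$. If instead $K\lambda>r_{i-1}$, the ratio $r_{i-1}/r_i$ is bounded, and the same implication follows from $U^*(r_i)\le U^*(r_{i-1})$.

The bound $U^*(r)\le r^2$ always holds. We may therefore iterate with $b_0=1$ and $b_i=\max[1,c\{b_{i-1}+\log(r_{i-1}/r_i)\}]$. This gives $U^*(s)\le s^2/b_k$, where $b_k\ge c^k\{1+\log(T/s)\}$. ∎

### 6.3. Proof of Theorem 2.3

Let $J(z)=E[|M(z)|1_{\mathcal C_n}]$. It is continuous and satisfies $J(-\bar z)=J(z)$. For every complex $a$ the function $|e^{az}|J(z)$ is subharmonic, being an average of moduli of entire functions. By Radó's criterion [Ransford (1995), Section 2.6], $\log J$ is subharmonic.

By (2.1) and Fubini's theorem, $\int_{-T}^TE[(|\psi_n|-1)_+1_{\mathcal C_n}]\le2$. Outside a subset of $[-T,T]$ of measure at most $2$, we thus have $E[|\psi_n(t)|1_{\mathcal C_n}]\le2$, and hence $|\hat G(t)|J(t)\le3$ by (2.2). Theorem 2.2 applies to $U=\log^+(pJ/12)$. As $\log T\asymp N$, it gives
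$$E\big[|M(z)|1_{\mathcal C_n}\big]\le Ce^{C|z|^2/N},\qquad|z|\le\sqrt T. \tag{6.8}$$

Let $\Gamma$ be the average of $|M|$ over the circle $|z|=4\sqrt N$. Then $E[\Gamma1_{\mathcal C_n}]\le C$, and Cauchy's formula gives
$$|M^{(l)}(z)|\le C\Gamma N^{-l/2},\qquad|z|\le2\sqrt N,\quad l=0,1,2. \tag{6.9}$$
The first two claims follow, because $M'(0)=i\mu_{1,n}$ and $M''(0)=1-\mu_{2,n}$.

For $0\le x\le\sqrt N$, consider the tilted measure
$$\tilde F=\frac1n\sum_je^{xZ_j-x^2/2}\delta_{Z_j-x}.$$
Its Fourier transform is $e^{-t^2/2}M(t-ix)$ and its mass is $a=M(-ix)$. Esseen's smoothing inequality [Feller (1971), Section XVI.3], applied to $\tilde F/a$, and (6.9) give
$$\|\tilde F-a\Phi\|_\infty\le\frac1\pi\int_{-\sqrt N}^{\sqrt N}\frac{|M(t-ix)-M(-ix)|}{|t|}e^{-t^2/2}\,dt+\frac{Ca}{\sqrt N}\le\frac{C\Gamma}{\sqrt N}.$$
Now
$$\bar F_n(x)-a\bar\Phi(x)=e^{-x^2/2}\int_{[0,\infty)}e^{-xy}\,d(\tilde F-a\Phi)(y),$$
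and the function $e^{-xy}1\{y\ge0\}$ has total variation at most $2$. Also $e^{-x^2/2}\le C(1+x)\bar\Phi(x)$, and $|a-1|\le C\Gamma x/\sqrt N$ by (6.9). Therefore
$$\Big|\frac{\bar F_n(x)}{\bar\Phi(x)}-1\Big|\le\frac{C\Gamma(1+x)}{\sqrt N}$$
simultaneously for all $x\in[0,\sqrt N]$. This proves (2.3). The left tail follows on replacing $X$ by $-X$, which leaves the check unchanged.

Finally, if $Z$ is jointly Gaussian and $|t|\le T$, then
$$E|M(t)-1|^2=n^{-2}\sum_{i,j}(e^{t^2\rho_{ij}}-1)\le\bar\rho\,n^{2\gamma}.$$
Markov's inequality gives $P(\mathcal C_n^c)\le\int_0^TE|\psi_n-\hat G|$. The last claim now follows from (2.2) and $\bar\rho\ge1/n$. ∎

### 6.4. Proof of Theorem 3.1

Put $L=\log(N/\eta)$, so that $L\ge\log N\to\infty$.

*Lower bound.* Use the construction of Section 6.1 with $j=0$, $K=K_0$ and $\Delta=c\eta B^{-\alpha}$. With $\alpha'=\min(1,\alpha/2)$ and a constant $C_3>1$,
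$$\eta B^{-\alpha}C_1^k\le\eta N^{-\alpha/2}k^{\alpha/2}C_1^k\le e^{-\alpha'L}C_3^k.$$
Let $k$ be the largest odd integer not exceeding $\min(N,\alpha'L/\log C_3)$. Then (6.3) holds for small $c$, and $\Delta\asymp\eta\min\{1,(L/N)^{\alpha/2}\}$.

We have $|\hat H(t)|\le\frac32a_0|t|^{-\alpha}$ and $\int u^2dH\le1$. The nonnull distribution $H'$ of $G'$ has density at most $2h$, and hence second moment at most $2$. By (6.1), for small $c$,
$$|\hat H'(t)|\le|\hat H(t)|+2|D(t)|/\eta\le2a_0|t|^{-\alpha}.$$
Thus $G$ and $G'$ belong to $\mathcal G(\alpha,A,\eta)$. Their proportions differ by at least $\Delta/2$, and (6.7) gives the lower bound.

*The check passes.* Under $Q_0$, bound the error of the empirical characteristic function by the integral of the absolute value of its derivative. Since $EX_1^2\le1+A$, this gives
$$E\sup_{|t|\le T}|\psi_n(t)-\hat G(t)|\le CTn^{\gamma-1/2}.$$
For $0<t\le T$,
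$$|\psi_n(t)-(1-\hat\varepsilon)|\le2A\eta t^{-\alpha}+2\sup_{|t'|\le T}|\psi_n(t')-\hat G(t')|.$$
So $P_{G,Q_0}(\mathcal C_n')\to1$ uniformly whenever $\eta\ge\varepsilon_0n^{-\beta}$ for a fixed $\beta<1/2-\gamma$.

*Upper bound.* If $L\ge N$, the estimator $0$ has error at most $\eta$. Assume $L<N$, so that $\eta>1/\log n$.

On $\mathcal C_n'$ some $t\in[1,3]$ has $|\psi_n(t)|\le2$. Hence $a=(1-\hat\varepsilon)/(1-\varepsilon)$ is bounded on this event. Let $Y(z)=E[|M(z)-a|1_{\mathcal C_n'}]$. As before, $\log Y$ is subharmonic. The identity
$$\hat G\,(M-a)=(\hat GM-\psi_n)+\{\psi_n-(1-\hat\varepsilon)\}-a\varepsilon\hat H \tag{6.10}$$
shows that $|\hat G(t)|Y(t)\le C\eta|t|^{-\alpha}$ for $0<|t|\le T$.

If $A\eta|t|^{-\alpha}\le p/2$, then $|\hat G(t)|\ge p/2$. Otherwise $|t|$ is bounded, and (2.2) gives $Y(t)\le C\le C'\eta|t|^{-\alpha}$. In both cases $Y(t)\le C_4\eta|t|^{-\alpha}$.

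Let $r=\sqrt{NL}$, so that $r\le N\le\sqrt T$. The function
$$v(z)=\log\frac{|z|^\alpha Y(z)}{C_4\eta}$$
is subharmonic. It is at most $0$ on $[-r,r]$, and at most $CL$ on $|z|\le r$ by (6.8). In the upper half-disc the semicircle has harmonic measure $\frac2\pi\arg\frac{r+z}{r-z}$, which is at most $C|z|/r$ for $|z|\le r/2$. The lower half-disc is symmetric.

Hence $v\le C$ on the circle $|z|=r/L=\sqrt{N/L}$, which means that $Y\le C\eta(L/N)^{\alpha/2}$ there. By the maximum principle, the same bound holds for
$$Y(0)=\frac{E[|\hat\varepsilon-\varepsilon|1_{\mathcal C_n'}]}{1-\varepsilon}.\qquad∎$$

### 6.5. Proof of Theorem 3.2

That the check passes was shown in Section 6.4. Put $\rho=\eta T^{-\alpha}$, and assume $P(\mathcal C_n')>\delta$, as otherwise there is nothing to prove. Constants may now depend on $d$ and $\delta$. Define
$$M(t,w)=\frac1n\sum_j\exp\big(it\langle l_j,w\rangle+t^2|l_j|^2/2\big).$$
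Given $W=w$, the statistic $\psi_n(t)$ has mean $\hat G(t)M(t,w)$ and variance at most $n^{2\gamma-1}=o(\rho^2)$. With $a$ as in Section 6.4, identity (6.10) gives
$$E\big[|M(t,w)-a|1_{\mathcal C_n'}\mid W=w\big]\le C\rho,\qquad T/8\le t\le T. \tag{6.11}$$

Choose $R\ge1$ with $P(|W|>R)\le\delta/4$. The set
$$\mathcal W=\{w:|w|\le R,\ P(\mathcal C_n'\mid W=w)\ge\delta/4\}$$
has Gaussian measure at least $\delta/2$. By polar coordinates, there is a unit vector $e_0$ such that $\{\zeta\in[0,R]:\zeta e_0\in\mathcal W\}$ has measure at least $c$. Put
$$f_t(\zeta)=M(t,\zeta e_0)-2M(3t/4,\zeta e_0)+M(t/2,\zeta e_0),\qquad I(t)=M(t,0)-1.$$
For $T/2\le t\le T$, (6.11) shows that $|f_t|\le C\rho$ on that set of $\zeta$. Comparing power series gives $f_t(0)\ge I(t)/8$, since $1-2(9/16)^i+4^{-i}\ge1/8$ for all $i\ge1$.

For $s\ge0$, complex $b$ with $|b|\le Rs$, and $0<h\le1$,
$$|e^{b+s^2/2}-1-b|\le Cs^2e^{Rs+s^2/2}\le e^{C/h}\big(e^{(1+h)^2s^2/2}-1\big). \tag{6.12}$$
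The terms $1+b$ cancel in $f_t$. Hence $|f_t(\zeta)|\le e^{C/h}I((1+h)t)$ for complex $|\zeta|\le R$. Let $\Lambda(t)=\log(1+I(t)/\rho)$, which is nondecreasing for $t\ge0$. Lemma 6.3, applied to $\log|f_t/\rho|$, yields
$$\Lambda(t)\le C/h+(1-\omega)\Lambda((1+h)t),\qquad T/2\le t\le T.$$

Iterate this from $t=T/2$ with $h_i=1/(4i^2)$. Since $\prod_i(1+h_i)<2$ and $\Lambda(T)<\infty$,
$$\Lambda(T/2)\le C\sum_{i\ge1}i^2(1-\omega)^{i-1}\le C.$$
Thus $I(T/2)\le C\rho$. By (6.12) with $h=1$,
$$|2M(T/8,w)-M(T/4,w)-1|\le C\rho\qquad(|w|\le R).$$
Together with (6.11), this gives $E[|a-1|1_{\mathcal C_n'}1\{|W|\le R\}]\le C\rho$. Markov's inequality completes the upper bound.

For the lower bound, let $\chi$ be a smooth even function with compact support that equals one on $[-1,1]$. In (6.6), take $B=\tau$, $\Delta=c\eta\tau^{-\alpha}$ and $D(t)=\Delta\chi(t/\tau)$. Then (6.1) holds, so $G$ and $G'$ belong to the class, as in Section 6.4.

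Their Fourier transforms agree on $[-\tau,\tau]$. Consequently
$$|G*\phi(y)-G'*\phi(y)|\le C\min(n^{-4},y^{-4}),$$
and the $L^1$ distance is $O(n^{-3})$. The proportions differ by at least $\Delta/2$, and the argument leading to (6.7) applies with $Q=Q_0$. ∎

### 6.6. Proof of Corollary 4.1

Given $Z$, the process $V_n(x)-(1-\varepsilon)n\bar F_n(x)$ runs through partial sums of i.i.d. centered Bernoulli variables. By Doob's inequality, the expectation of its largest absolute value is at most $\sqrt n$. Since $\bar\Phi(\sqrt N)\ge1/\log n$, (4.1) follows from (2.3).

The one-sided Benjamini–Hochberg procedure rejects when $X_j\ge\hat x$, where $\bar\Phi(\hat x)=q\hat k/n$. Hence $\mathrm{FDP}=qV_n(\hat x)/(n\bar\Phi(\hat x))$. If $q\hat k\ge rn$, then $0\le\hat x\le\sqrt{2\log(1/r)}\le\sqrt N$, and (4.2) follows from (4.1). In the two-sided case, average the two tails.

For the lower bound, use the case $j=1$ of Section 6.1. There $D(0)=0$, so $G$ and $G'$ have the same proportion $\varepsilon$. The means of $V_n(x)$ under $P_+$ and $P_{G',Q_0}$ differ by
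$$n(1-\varepsilon)\int_x^\infty g\ge cn\bar\Phi(x)(1+x)/\sqrt N.$$
The fluctuations are $O_P(\sqrt n)$, so (6.7) applies. ∎

## Appendix

### A.1. Proof of Lemma 6.1

Let $\varrho=2+1/N\in(2,3]$, and let $\mathsf E(w)=\sum_{l\ge0}w^l/\Gamma(1+l/\varrho)$ be the Mittag-Leffler function. For $\pi/(2\varrho)<\sigma\le\pi/\varrho$, put $\Omega_\sigma=\{\zeta:|\zeta|>1,\ |\arg\zeta|<\sigma\}$. The classical integral representation [Podlubny (1999), Theorem 1.1] states that, for $w\notin\partial\Omega_\sigma$,
$$\mathsf E(w)=\varrho e^{w^\varrho}1\{w\in\Omega_\sigma\}+\frac\varrho{2\pi i}\int_{\partial\Omega_\sigma}\frac{e^{\zeta^\varrho}}{\zeta-w}\,d\zeta,$$
where the contour is oriented by increasing argument.

If $|w|\ge2$, one of the choices $\sigma=2\pi/(3\varrho)$ and $\sigma=\pi/\varrho$ keeps the contour at distance at least $c$ from $w$. On its rays, $\operatorname{Re}\zeta^\varrho\le-|\zeta|^2/2$. For $|w|\le2$ we use the series. Thus, uniformly in $\varrho$,
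$$|\mathsf E(w)|\le C+Ce^{\operatorname{Re}w^\varrho}1\{|\arg w|\le\pi/(2\varrho)\}.$$

With $\zeta_0=e^{i\pi/(2\varrho)}$ and a small absolute constant $c_0$, define
$$S(w)=c_0\{\mathsf E(\zeta_0w)+\mathsf E(\bar\zeta_0w)-\mathsf E(-\zeta_0w)-\mathsf E(-\bar\zeta_0w)\}.$$
This function is odd and real on $\mathbb R$, and $S'(0)=4c_0\cos(\pi/(2\varrho))/\Gamma(1+1/\varrho)\ge c$. By symmetry it suffices to consider $\sigma=\arg w\in[0,\pi/2]$. There,
$$|S(w)|\le Cc_0\exp(|w|^\varrho\sin\varrho\sigma)\quad(\sigma\le\pi/\varrho),\qquad|S(w)|\le Cc_0\quad(\sigma>\pi/\varrho).$$

The exponent is at most $C(1+|w|)^2|\operatorname{Im}w|$. This gives $|S|\le1/2$ on $\mathbb R$ and the bound on the unit disc. Cauchy's estimate on discs of radius $(1+|t|)^{-2}$ gives the bounds on the derivatives.

Finally, if $\sigma\le\pi/\varrho$, then $\sigma'=\pi/2-\sigma\ge\pi/(6N)$. Therefore
$$\sin\varrho\sigma\le\pi-\varrho\sigma\le2\sigma'\le4N\sigma'^2.$$
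For $|w|\le e^N$ we have $|w|^\varrho\le e|w|^2$, and always $|w|\sigma'\le(\pi/2)\operatorname{Re}w$. So the exponent is at most $CN(\operatorname{Re}w)^2$. ∎

### A.2. Proof of Lemma 6.2

We have $s'(0)=S'(0)\ge c$. On $[-1/2,1/2]$, $|\Pi_k|\le1$ and $|\Pi_k^{(l)}|\le Ck^l$ for $l\le5$. By the chain rule and Lemma 6.1, $|s^{(l)}(v)|\le C(1+|v|)^{2l}$ for real $v$ and $l\le5$, uniformly in $k$.

Hence $v\mapsto D(Bv)/\Delta$ and its first four derivatives are bounded on $\mathbb R$ by
$$C(1+|v|)^{10-m}\le C(1+|v|)^{-2-\alpha}.$$
Near zero we use here that $s(v)/v=\int_0^1s'(yv)\,dy$. Fourier inversion and four integrations by parts give (6.1). The function $\nu$ is real because $D(-t)=\overline{D(t)}$.

The Chebyshev recurrence gives $|\Pi_k(\zeta)|\le(1+2|\zeta|)^k$. If $|z|\le3\tau$, then $|v|\le e^N=\log n$, and so
$$|s(v)|\le C^k\exp\{CN(\operatorname{Re}v)^2/k\}=C^k\exp\{C(\operatorname{Re}z)^2/K\}.$$
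This proves (6.2) for $|v|\ge1$, once $K_0\ge4Cm$. On the unit disc $|s|\le C^k$, so $|s(v)/v|\le C^k$ by Schwarz's lemma. This proves (6.2) for $|v|\le1$. ∎

### A.3. Proof of Lemma 6.3

Assume $t=0$ and $\lambda=1$. A part of the given set of measure at least $\kappa/2$ lies in $[-1+\kappa/4,1-\kappa/4]$. On this interval the Poisson kernel of the upper half-disc is bounded below, uniformly over points of the arc $\{|z|=1/2,\ \pi/4\le\arg z\le3\pi/4\}$. Hence $v\le a_2-c(\kappa)(a_2-a_1)$ on that arc. The mean value inequality on $|z|=1/2$ gives the claim. ∎

### A.4. Proof of Lemma 6.4

The statement is invariant under the rescaling $U(z)\mapsto U(az)/a^2$. So assume $K\lambda=1\le r$. Put $\ell(\rho)=b+\log(r/\rho)$, and write $z=x+iy$ and $\ell=\ell(|z|)$. For $0<\rho\le r$,
$$\ell(\rho)\ge1,\qquad\frac{\rho^2}{br^2}\le\frac1{\ell(\rho)}\le\frac{2(1+\rho)^{1/2}}{\ell(1)}. \tag{A.1}$$
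We construct a superharmonic majorant on the region
$$\Omega=\{z:\ y>0,\ x>4y/\ell,\ |z|<r\},$$
which omits a neighborhood of the imaginary axis from the quarter disc.

*The majorant.* Let $\Psi_0=xy/\ell-2y^2/\ell^2$, with $\Psi_0(0)=0$. Direct calculation gives
$$\nabla^2\frac{xy}\ell=\frac{xy}{|z|^2}\Big(\frac4{\ell^2}+\frac2{\ell^3}\Big)\le\frac3{\ell^2},\qquad\nabla^2\frac{y^2}{\ell^2}=\frac2{\ell^2}+\frac{y^2}{|z|^2}\Big(\frac8{\ell^3}+\frac6{\ell^4}\Big)\ge\frac2{\ell^2}.$$
So $\Psi_0$ is superharmonic in $\Omega$. Also $\Psi_0\ge xy/(2\ell)$ on $\bar\Omega$. The function
$$\Psi_1=\frac{1+\operatorname{Re}\{(e^{-i\pi/4}z)^{3/2}\}}{\ell(1)}$$
is harmonic in the first quadrant, and is at least $c(1+|z|)^{3/2}/\ell(1)$ on its closure. Define
$$\Psi=132\Psi_0+\frac{16\operatorname{Re}z^4}{br^2}+\Psi_1,\qquad\Psi^+=\frac{132xy}\ell+\frac{16|z|^4}{br^2}+\Psi_1.$$
Then $\Psi$ is superharmonic in $\Omega$, and $\Psi\le\Psi^+$, with equality on the real axis. Since $\operatorname{Re}z^4\ge|z|^4-4xy|z|^2$, (A.1) gives
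$$\Psi\ge\frac{2xy}\ell+\frac{16|z|^4}{br^2}+\Psi_1>0\qquad\text{on }\bar\Omega. \tag{A.2}$$

Wherever $x\le4y/\ell$ in the quarter disc, we have $U\le x^2/2\le2xy/\ell\le\Psi^+$. By (A.2), it follows that $U\le\Psi$ on the curve $x=4y/\ell$. Likewise $U\le r^2/b\le\Psi$ at all points of $\bar\Omega$ with $|z|\ge r/2$.

*The real axis.* Let $\mu=\max_{\bar\Omega}U/\Psi$, and suppose that $\mu>1$. The function $U-\mu\Psi$ is subharmonic in $\Omega$, so it attains its maximum value $0$ on $\partial\Omega$. By the preceding paragraph, this can happen only at a real point $t\in[0,r/2)$. Moreover $U\le\mu\Psi^+$ on the whole quarter disc.

If $|z-t|\le\lambda$, the reflected point $z^*=|x|+i|y|$ lies in the quarter disc and is also within $\lambda$ of $t$. By (A.1) and the lower bound for $\Psi_1$,
$$\Psi^+(z^*)-\Psi(t)\le C\lambda\Big(\frac{t+\lambda}{\ell(t+\lambda)}+\frac{(t+\lambda)^{1/2}}{\ell(1)}\Big)\le\frac{C\lambda(1+t)^{3/2}}{\ell(1)}\le\frac CK\Psi(t).$$
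Thus $U\le(1+C/K)\mu\Psi(t)$ on the disc $|z-t|\le\lambda$. Lemma 6.3 and the hypothesis on the zeros give
$$\mu\Psi(t)=U(t)\le(1-\omega)(1+C/K)\mu\Psi(t).$$
This is impossible when $K=K(\kappa)$ is large.

Hence $\mu\le1$, and $U\le\Psi^+$ on the quarter disc. For $|z|\le1$, (A.1) gives $\Psi^+\le C/\ell(1)$. By symmetry, $U^*(1)\le C/(b+\log r)$, which is the claim. ∎
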